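# The worst-case cost of size generalization on random-walk subgraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) are often trained on small pieces of a large graph and then used on larger pieces. Sales's thesis models the pieces as subgraphs induced by stationary random walks, of length $N$ for training and length $M\ge N$ for testing. It asks how the error at length $M$ can be bounded by the error at length $N$.

We determine by what factor the node-averaged error can grow on graphs of maximum degree $d\ge3$. For predictors that read only a node's own features, the worst-case factor is of order
$$\Gamma=\min\{M/N,\ \sqrt{dM},\ M^{2/3}\}.$$
For predictors that read a neighbourhood of radius $r\ge1$, it is of order $d^{\Theta(b)}\Gamma$, where $b$ is the size of a radius-$r$ ball in the $d$-regular tree. This second result assumes $N\ge4b$ and $M/N\ge Cb^5$ for an absolute constant $C$. Its lower bound is attained by a graph convolutional network (GCN).

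Homophily does not remove the factor $\Gamma$. For every large $M$, we construct a 3-regular graph on which the long walk almost never meets two labels. On it, one classifier has error $O(M^{-1/2})$ at every length up to $\sqrt M$, and error at least $0.99$ at length $M$. The construction also shows that the resampling procedure proposed in the thesis can fail.

## Lay Summary

A common way to sample a network is to wander through it and keep every node encountered. A model trained on short samples of this kind may later be used on long ones. The difficulty is that a long walk can spend nearly all its time in one region while collecting nearly all its nodes in another, which short walks rarely see. We measure how much this can magnify a model's mistakes in the worst case.

## Preface

The sampling model and the question come from Chapter 11 of Sales's thesis [1], developed with Harvey. Chapter 2 below collects known tools. The new results are Theorem 3.1 and those of Chapters 4–6.

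Comparing errors through a ratio of probability masses is standard in domain adaptation [13]. Slowing a walk with dense subgraphs is familiar from the lollipop graph [14], and the network calculations on symmetric trees use standard methods [3].

# Chapter 1. The learning task for random-walk subgraphs

## 1.1 Graph preliminaries

We use the following objects.

- A **host** is a finite, connected, simple graph $\mathcal G=(V,E)$ with $n\ge2$ vertices, $e$ edges and maximum degree at most $d$, where $d\ge3$. Each vertex has features $\mathbf x_v$ and a label $y_v\in\{-1,1\}$.
- The sequence $u_0,u_1,\dots$ is a simple random walk on $\mathcal G$. It starts from the stationary distribution $\deg(v)/2e$, unless a subscript on $\Pr$ or $\mathbb E$ gives a starting vertex. Its hitting time of $v$ is $\tau_v$.
- The **range** is $R_t=\{u_0,\dots,u_t\}$, and the **sample** is the induced subgraph $G_t=\mathcal G[R_t]$.
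- A node predictor is **$r$-local** if its output at $v$ depends only on the isomorphism type of the rooted radius-$r$ ball around $v$ in the input graph, including features.

A network with $r$ rounds of message passing is $r$-local. A GCN [11] with $r$ convolution layers is $(r+1)$-local, because its normalization reads degrees. A radius-$r$ ball has at most
$$b=1+d\sum_{i=0}^{r-1}(d-1)^i$$
vertices.

The letters $c,C$ denote positive absolute constants that may change from line to line. The constant $C_\varepsilon$ depends only on $\varepsilon$.

## 1.2 The loss and its amplification

As in [1, Chapter 2], the loss on a graph is the fraction of its nodes that are misclassified. The error at length $t$ is
$$L_t[f]=\mathbb E\left[\frac1{|R_t|}\sum_{v\in R_t}\mathbf 1\{f(G_t)_v\ne y_v\}\right].$$

**Definition 1.1.** The amplification $\operatorname{Amp}(N,M,d,r)$ is the least $A$ such that $L_M[f]\le A\,L_N[f]$ for every host and every $r$-local $f$. It is infinite if no such $A$ exists.

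# Chapter 2. Introduction to the random walk tools

## 2.1 Growth of the range

**Theorem 2.1 (Barnes and Feige [2]).** *On a connected graph with at least $k$ vertices, from any start, the expected time until the walk has visited $k$ distinct vertices or traversed $m$ distinct edges, whichever comes first, is at most $Ckm$.*

Define the mutually inverse increasing functions
$$\psi(k)=k^2\min\{d,k\},\qquad \nu(t)=\max\{\sqrt{t/d},\ t^{1/3}\}.$$
Taking $m=k\min\{d,k\}$ shows that $k\le n$ vertices are found in expected time at most $C\psi(k)$. We will use that $\psi(k)/k^2$ is nondecreasing, that $\psi(2k)\le8\psi(k)$, and that for $1\le N\le M$,
$$\Gamma:=\min\{M/N,\sqrt{dM},M^{2/3}\}=\frac{M}{\max\{N,\nu(M)\}}\ge1.$$

**Corollary 2.1.1.** *For every vertex $x$ and $t\ge1$,*
$$\mathbb E_x\left[\frac{\mathbf 1\{R_t\ne V\}}{|R_t|}\right]\le\frac C{\nu(t)}.$$

*Proof.* For $1\le s\le\nu(t)$, apply Markov's inequality to the time needed to find $\min\{\lfloor s\rfloor+1,n\}$ vertices. This gives
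$$\Pr_x[R_t\ne V,\ |R_t|\le s]\le C\psi(2s)/t\le C(s/\nu(t))^2.$$
The expectation is the integral of this probability against $s^{-2}\,ds$ over $[1,\infty)$. For $s>\nu(t)$, bound the probability by $1$. ∎

## 2.2 Electrical networks

Write $\operatorname{Res}$ for effective resistance, with unit resistance on each edge. We use the following facts from [3, Chapter 2].

- The commute time is $\mathbb E_x\tau_w+\mathbb E_w\tau_x=2e\operatorname{Res}(x,w)$.
- Starting at an endpoint of a bridge, the expected time to cross it is $2e'+1$, where $e'$ counts the edges on the starting side.
- Starting at $x$, the expected number of visits to $x$ before $\tau_w$ is $\deg(x)\operatorname{Res}(x,w)$.
- The probability of hitting one set before another is the voltage at the start when the two sets are held at $1$ and $0$.

## 2.3 Expanders

There is an absolute $\gamma>0$ such that, for every even $s\ge4$, some simple 3-regular graph on $s$ vertices has Laplacian spectral gap at least $\gamma$ (see [4]). All resistances in this graph are at most $2/\gamma$.

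A **core** is such a graph with some of its edges subdivided once. All resistances in a core are at most the absolute constant $\rho=4/\gamma+2$.

# Chapter 3. Towards a tighter theory of size generalization

Yehudai et al. [5] show that a GNN can fail on larger graphs when the distribution of local patterns changes with size. Their bound is expressed in terms of that change. It does not say how large the change can be when both distributions are sampled from one host.

Positive results are known for training on samples of locally convergent graphs [6] and for models that are continuous on a suitable limit space [7]. Tahmasebi and Weber [8] obtain minimax rates assuming an exact, norm-preserving transfer between sizes. Here the distortion between sizes is itself the unknown.

On the sampling side, GraphSAINT [9] trains on random-walk subgraphs and reweights nodes to correct for unequal inclusion probabilities. The results of [2, 10] bound how quickly the range of a walk grows. We also need to know where a uniformly chosen vertex of the range lies.

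The closest work is [1, Chapter 11]. It asks for a comparison of the errors at lengths $N$ and $M$ that holds for every model in a class. Its Theorem 11.2 treats graph classification on a $d$-regular host with
$$M\le\frac{\delta d}{2^{3/2}\sqrt\alpha},\tag{3.1}$$
where $\alpha$ is the Laplacian Rayleigh quotient of the centred label indicator. The procedure there draws a short random-walk subgraph from $G_M$ and classifies that subgraph. Its error is stated to be at most $\delta$ plus the classifier's error on $G_N$. Irregular hosts and labels without homophily are left open.

Our main theorem covers both of these cases, with the predictor evaluated on $G_M$ itself.

**Theorem 3.1 (Worst-case amplification).** *There are absolute constants $c,C>0$ with the following property. Let $d\ge3$, $r\ge0$ and $M\ge N\ge\max\{1,4(b-1)\}$. Then:*

*(a)* $\operatorname{Amp}(N,M,d,r)\le C\,d^{2(b-1)}\,\Gamma$.

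*(b) If $r=0$ or $M\ge Cb^5N$, then* $\operatorname{Amp}(N,M,d,r)\ge c\,d^{c(b-1)}\,\Gamma$.

For $r=0$ we have $b=1$, so the amplification is $\Theta(\Gamma)$ for all $N\le M$ and all $d$. In particular, increasing the training length from $1$ to $\nu(M)$ improves the worst case by only a constant factor.

# Chapter 4. An upper bound on amplification

We prove Theorem 3.1(a) by comparing the weight that the two lengths give to each possible neighbourhood.

## 4.1 Local views

For $v\in R\subseteq V$, let $S(v,R)$ be the set of vertices within distance $r$ of $v$ in $\mathcal G[R]$. Paths of length at most $r$ from $v$ stay in this set, so
$$S(v,R)=S\ \text{ and }\ S\subseteq R'\subseteq R\quad\Longrightarrow\quad S(v,R')=S.\tag{4.1}$$
Define
$$\mu_t(v,S)=\mathbb E\left[\frac{\mathbf 1\{v\in R_t,\ S(v,R_t)=S\}}{|R_t|}\right].$$
Whether an $r$-local predictor errs at $v$ is determined by $(v,S)$. Hence $L_t[f]$ is the sum of $\mu_t(v,S)$ over a collection of pairs that does not depend on $t$. It suffices to compare $\mu_M$ and $\mu_N$ for one pair.

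Fix $(v,S)$ with $\mu_M(v,S)>0$. Then $\mathcal G[S]$ is connected and $|S|\le b$. Put
$$t=N-2(|S|-1)\ge N/2.$$
Call a $t$-step path with vertex set $R$ **good** if $v\in R$ and $S(v,R\cup S)=S$. Let
$$p=\Pr[(u_0,\dots,u_t)\text{ is good}],\qquad a=\mathbb E\left[\frac{\mathbf 1\{(u_0,\dots,u_t)\text{ is good}\}}{|R_t\cup S|}\right].$$
A good path has $|R_t\cup S|\le\min\{n,N+1\}$, so
$$p\le a\min\{n,N+1\}.\tag{4.2}$$

**Lemma 4.1.** $\mu_N(v,S)\ge d^{-2(b-1)}a$.

*Proof.* Fix a closed tour from $v$ of a spanning tree of $\mathcal G[S]$. It has $2(|S|-1)$ steps. Insert it into a good path at the first visit to $v$. The result is an $N$-step path with range $R_t\cup S$, in which the view of $v$ is $S$.

The map is injective, since the tour can be deleted again. It multiplies the probability of the path by at least $d^{-2(b-1)}$. Summing over good paths proves the lemma. ∎

## 4.2 Comparing the two lengths

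**Lemma 4.2.** $\mu_M(v,S)\le C\Gamma a$.

*Proof.* Cover $[0,M]$ by $k=\lceil M/t\rceil\le3M/N$ subintervals of $t$ steps each, allowing overlap. Suppose that $S(v,R_M)=S$. By (4.1), a subinterval in which $v$ is visited carries a good path. The union of its range with $S$ is contained in $R_M$. Stationarity gives
$$\mu_M\le ka\le3(M/N)a.$$
This proves the lemma if $N\ge\nu(M)$ or $M\le2N$. Assume that neither holds, so $\Gamma=M/\nu(M)$. Write $\mu_M=\mu'+\mu''$ for the contributions of $R_M\ne V$ and $R_M=V$.

Each subinterval has at least $M/4$ steps on one of its two sides. Given the path in the subinterval, that side is a random walk from the corresponding endpoint. For the earlier side, this follows from reversibility. If $R_M\ne V$, the range of that side is also different from $V$. Corollary 2.1.1 and (4.2) yield
$$\mu'\le kp\,\frac C{\nu(M/4)}\le C\frac MN\cdot\frac{(N+1)a}{\nu(M)}\le C\Gamma a.$$

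If $n\ge\nu(M)$, then $\mu''\le kp/n\le C\Gamma a$ as well.

Finally, suppose that $n<\nu(M)$ and $\mu''>0$. Then $S=S(v,V)$, so every $t$-step path through $v$ is good. By Theorem 2.1, the walk visits $v$ within $C\psi(n)$ steps with probability at least $1/2$. Covering these steps by subintervals gives $1/2\le(1+C\psi(n)/t)p$. Therefore
$$\mu''\le\frac1n\le\frac{2p}n+\frac{C\psi(n)}n\cdot\frac pt\le Ca\left(1+\frac{\psi(n)}n\right),$$
where the last step uses both bounds in (4.2). Since $n<\nu(M)$, we have $\psi(n)/n\le M/\nu(M)=\Gamma$. ∎

Lemmas 4.1 and 4.2 prove Theorem 3.1(a).

# Chapter 5. A lower bound on homophilous graphs

We construct a set that short walks rarely touch, but that contains almost all the vertices found by a long walk. For $B\subseteq V$, let $B^\circ$ be the set of vertices at distance greater than $r$ from $V\setminus B$.

**Theorem 5.1.** *Let $0<\varepsilon<1/2$, $r\ge0$ and $M\ge M_0(\varepsilon,r)$. For every $d\ge3$ and $\delta>0$ there is a host with balanced labels, 3-regular when $d=3$, and a set $B$ with the following properties.*

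*(i) The probability that $G_M$ contains both labels is at most $\delta$.*

*(ii) For every $1\le N\le M$, we have $\Pr[R_N\cap B\ne\emptyset]\le C_\varepsilon/\Gamma$.*

*(iii) With probability at least $1-\varepsilon$, the graph $G_M$ has a single label, has at most one edge leaving $B$, and satisfies*
$$|R_M\cap B^\circ|\ge(1-\varepsilon)|R_M|,\qquad |R_M|\ge\nu(M)/\varepsilon.$$

The main ingredient is a graph that holds the walk for about $M$ steps, reveals only about $\nu(M)$ vertices, and still delivers the walk to one prescribed exit.

## 5.1 Funnels

Let $h\ge8$ be a power of two. Set $n_0=1$. For $1\le i\le h$, let $n_i$ be the largest power of two not exceeding
$$\min\{2^{i-1},\sqrt{hi}\}.$$
Then $n_1=1$, $n_h=h$, and $n_{i+1}/n_i\in\{1,2\}$. Using $1/n_i\le2^{1-i}+2/\sqrt{hi}$ and $n_i\le\sqrt{hi}$, we obtain
$$\sum_{i=1}^h\frac1{n_i}\le6,\qquad \sum_{i=1}^h\frac{n_i}i\le2h,\qquad \sum_{i=1}^hn_i\le h^2.\tag{5.1}$$
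These sums will control resistance, range and volume respectively.

Take the tree with root $o$ in which every level-$i$ vertex has $n_{i+1}/n_i$ children, for $i<h$. Add two kinds of pendant graph.

- Each non-root vertex with exactly one child receives a **cap**. This is a copy of $K_4$ with one subdivided edge, joined to the tree by a bridge at the subdivision vertex.
- Each level-$h$ vertex receives a **trap**. Take a $\kappa$-regular circulant graph on $2h$ vertices containing a Hamilton cycle, where $\kappa=\min\{d,h\}$. Subdivide one edge and identify the new vertex with the tree vertex. All traps are identical.

The result is a **funnel** $F$ of height $h$. Its root has degree $1$, and every other degree is $3$ or $\kappa$. The traps have $\psi(h)+h$ edges in total, and the tree and caps have at most $9h^2$. Thus
$$\psi(h)\le|E(F)|\le5\psi(h).$$

**Lemma 5.2.** *Suppose that $F$ is attached to the rest of a host only at $o$, and that the host has $e$ edges.*

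*(a) For every $x\in F$, we have $\mathbb E_x\tau_o\le Ce$.*

*(b) We have $\mathbb E|R_M\cap F|\le Ch(1+M/e)$. The expected number of level-$h$ tree vertices in $R_M$ is at most $6+M/(2e)$.*

*(c) From a level-$h$ vertex, the probability of reaching $o$ within $N$ steps is at most $N/h^2$.*

*Proof.* (a) By symmetry, a tree edge between levels $i$ and $i-1$, together with everything below it, accounts for at most $e/n_i$ edges. Crossing it upwards takes expected time at most $2e/n_i$. These times sum to at most $12e$. By the commute identity, reaching the tree from a cap or trap takes expected time at most $C\kappa h^2\le Ce$.

(b) Let $v$ be a tree vertex at level $i\ge1$. From a tree vertex $x$, the voltage formula gives $\Pr_x[\tau_v<\tau_o]=j/i$, where $j$ is the level of the last common ancestor of $x$ and $v$. For each $j\ge1$, at most $n_i/n_j$ choices of $v$ have this ancestor at level $j$ or greater. Hence
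$$\sum_{v\text{ at level }i}\Pr_x[\tau_v<\tau_o]\le\frac1i\sum_{j=1}^i\frac{n_i}{n_j}\le\frac{6n_i}i.$$
A start in a cap or trap gives the same probabilities as its attachment vertex. A start outside $F$ gives zero.

After $\tau_o$, the vertex $v$ can be visited only in an excursion that begins with a step from $o$ to its child. The expected number of such steps up to time $M$ is $M/(2e)$. Each resulting excursion reaches $v$ with probability $1/i$. The expected number of level-$i$ vertices in $R_M$ is therefore at most
$$\left(6+\frac M{2e}\right)\frac{n_i}i.$$
Taking $i=h$ proves the second assertion. Apart from the one containing $u_0$, a cap or trap is entered only through its attachment vertex. A cap adds at most $5$ vertices, and a trap at most $2h$. Summing with (5.1) proves the first assertion.

(c) Let $Y_t$ be $h$ minus the level of $u_t$, where caps and traps have the level of their attachment vertex. Before $\tau_o$, this process changes by at most $1$ per step, and it has nonpositive drift whenever $Y_t>0$. Thus $Y_t^2$ grows by at most $1$ per step in conditional expectation. It follows that
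$$h^2\Pr[\tau_o\le N]\le\mathbb E\,Y_{\min\{N,\tau_o\}}^2\le N.\qquad∎$$

## 5.2 Constructing the host

*Proof of Theorem 5.1.* We will choose $K\ge1$ and a positive integer $\Lambda$, both depending only on $\varepsilon$. Let $h$ be the largest power of two with $K\psi(h)\le M$. Since $\psi(h)\le h^3$, the height tends to infinity with $M$, uniformly in $d$. We may therefore assume $h\ge\max\{8,\Lambda,2^r\}$.

**One block.** Let $B$ be a core obtained from an expander on $\Lambda h$ vertices by subdividing one edge. Identify the subdivision vertex with the root of a funnel of height $h$, and call the result $U$. Exactly one edge leaves $B$. If $d=3$, then $U$ is 3-regular.

The number $e$ of edges of $U$ lies between $\psi(h)$ and $6\psi(h)$. Since $K\psi(h)\le M<8K\psi(h)$,
$$K/6\le M/e\le8K,\qquad h\le\nu(M)\le\sqrt{8K}\,h.\tag{5.2}$$

Consider the stationary walk on $U$. By Lemma 5.2(a) and the resistance bound for cores, every $v\in B$ has expected hitting time at most $Ce$ from any start. Together with Lemma 5.2(b), this gives an absolute $C_1\ge1$ such that
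$$\Pr[v\notin R_M]\le C_1/K\quad(v\in B),\qquad \mathbb E|R_M\setminus B|\le C_1Kh.$$
Set $K=8C_1/\varepsilon$. Two applications of Markov's inequality show that, with probability at least $1-\varepsilon/2$,
$$|R_M\cap B|\ge\Lambda h/2,\qquad |R_M\setminus B|\le4C_1Kh/\varepsilon.$$
Also $|B\setminus B^\circ|\le2^r\le h$. By (5.2), a sufficiently large $\Lambda=\Lambda(\varepsilon)$ now gives both inequalities in (iii).

A walk that meets $B$ either starts there or enters through the single boundary edge. Hence
$$\Pr[R_N\cap B\ne\emptyset]\le\frac{3(\Lambda h+1)+N}{2e}\le C_\varepsilon\frac{\nu(M)+N}M\le\frac{C_\varepsilon}\Gamma.\tag{5.3}$$

**Joining blocks.** Fix an edge $ww'$ in one trap. It is not a bridge. Take copies $U_i$ indexed by $i\in\mathbb Z_{2q}$, and replace each edge $w_iw'_i$ by $w_iw'_{i+1}$. This gives a connected host with the same degrees. Its stationary walk projects to the stationary walk on $U$. Let $B$ now be the union of the cores. Then (5.3) proves (ii).

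The walk on $U$ can use $ww'$ only if it starts in that trap or visits its attachment vertex. By Lemma 5.2(b) and symmetry among the $h$ traps, this has probability at most $(7+4K)/h$. For large $M$, this is at most $\varepsilon/2$. When $ww'$ is not used, the walk on the host stays in one block, so its range projects injectively.

Label $U_0,\dots,U_{q-1}$ by $+1$ and the other blocks by $-1$. Property (iii) follows. Exactly two of the $2qe$ edges join different labels, so the walk meets both labels with probability at most $M/(qe)$. Taking $q$ large proves (i). ∎

## 5.3 Overall prediction error

Give the host of Theorem 5.1 the scalar features
$$\mathbf x_v=y_v\quad(v\notin B),\qquad \mathbf x_v=-y_v\quad(v\in B).\tag{5.4}$$
The 0-local predictor $f_v=\operatorname{sign}(\mathbf x_v)$ errs exactly on $B$. Thus
$$L_N[f]\le C_\varepsilon/\Gamma,\qquad L_M[f]\ge(1-\varepsilon)^2.\tag{5.5}$$

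Fixing $\varepsilon$ proves Theorem 3.1(b) for $r=0$ and $M\ge M_0$. For $M<M_0$, the quantity $\Gamma$ is bounded, and an always-wrong predictor gives $\operatorname{Amp}\ge1$. If $d=3$ and $N\le\sqrt M$, then $\Gamma\ge\sqrt M$, so (5.5) with $\varepsilon=1/200$ is the example in the abstract.

We next consider graph classification, where a sample receives its majority label.

**Corollary 5.1.1 (Failure of resampling).** *Let $0<\varepsilon<1/6$, $\delta>0$, $M\ge M_0(\varepsilon,0)$ and $1\le N\le\sqrt M$. There are a 3-regular host satisfying (3.1) and a graph classifier whose error on $G_N$ is at most $\delta+C_\varepsilon/\sqrt M$. When applied to the subgraph induced by a fresh stationary $N$-step walk on $G_M$, this classifier mislabels $G_M$ with probability at least $1-6\varepsilon$.*

*Proof.* Use Theorem 5.1 with $d=3$ and features (5.4). The labels are balanced and their cut has two edges, so $\alpha=8/n$. Increasing $q$ ensures (3.1).

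Classify a graph by the sign of its mean feature. This is correct on a sample that has one label and misses $B$, which gives the error bound on $G_N$.

Condition on a graph $G_M$ satisfying (iii). Its degrees lie between $1$ and $3$, so the fresh walk starts outside $B$ with probability at most $3\varepsilon$. It takes a step out of $B$ with probability at most $N/|R_M|\le\sqrt3\,\varepsilon$. If neither happens, every feature it sees has the wrong sign. ∎

Thus [1, Theorem 11.2] does not hold for resampling from $G_M$. The reason is that the resampled graph need not have the law of $G_N$. The argument in [1] does apply to the first $N$ steps of the original walk, when these are recorded and the probability of meeting both labels is at most $\delta$.

There is also a guarantee that needs only $G_M$. Take the majority vote of an $r$-local predictor. On a sample with one label, a wrong or tied vote requires at least half the nodes to be misclassified. Under the hypotheses of Theorem 3.1(a), the vote therefore errs with probability at most
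$$\Pr[G_M\text{ contains both labels}]+Cd^{2(b-1)}\Gamma\,L_N[f].$$
By Theorem 5.1, the predictor in (5.5) shows that $\Gamma$ is needed here too.

## 5.4 Sample complexity

The factor $\Gamma$ also limits every algorithm that learns a local predictor.

**Corollary 5.1.2.** *Let $k\ge1$, $r\ge0$, $M\ge M_0(1/10,r)$ and $1\le N\le M$. Consider hosts whose labels are given by a homogeneous halfspace on features in $\mathbb R^{k+1}$. A learner receives $m$ independent, fully labelled copies of $G_N$ and returns an $r$-local predictor $f$. The least $m$ for which some learner guarantees $\mathbb E L_M[f]\le1/4$ on all such hosts is $\Theta(k\Gamma)$. This remains true for hosts satisfying Theorem 5.1(i), for any $\delta>0$.*

*Proof.* For the upper bound, choose one uniform vertex from each training graph. These are independent examples from a distribution under which the error of a 0-local predictor is $L_N$. For a realizable class of VC-dimension $D$, the one-inclusion predictor has expected error $O(D/m)$ [12]. Theorem 3.1(a) with $r=0$ gives $\mathbb EL_M\le Ck\Gamma/m$.

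For the lower bound, use Theorem 5.1 with $\varepsilon=1/10$ and $q$ a multiple of $k$. Give the core of $U_i$ the class $j\in\{1,\dots,k\}$ congruent to $i$ modulo $k$. Draw independent uniform signs $\xi_1,\dots,\xi_k$. Set $\mathbf x_v=y_v\mathbf e_0$ outside $B$, and $\mathbf x_v=y_v\xi_j\mathbf e_j$ in cores of class $j$. The halfspace with normal $\mathbf e_0+\sum_j\xi_j\mathbf e_j$ classifies every vertex correctly.

The calculation (5.3), restricted to class $j$, shows that some training walk meets a core of that class with probability at most $Cm/(k\Gamma)$. This is at most $1/10$ when $m\le ck\Gamma$.

Condition on training walks that miss those cores, on the other signs, and on the learner's randomness. The output $f$ then does not depend on $\xi_j$. Rotate the test walk by $q$ blocks and flip $\xi_j$. This preserves their joint law. At a class-$j$ vertex of $B^\circ$, it preserves the featured radius-$r$ ball and reverses the label. Hence $f$ errs on half the expected weight of these vertices. Summing over $j$ gives
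$$\mathbb EL_M[f]\ge\tfrac12\cdot\tfrac9{10}\cdot\left(\tfrac9{10}\right)^2>\tfrac14.$$
Some fixed choice of signs has at least this expected error. ∎

# Chapter 6. Dependency on depth

It remains to show that the factor exponential in $b$ can occur together with $\Gamma$.

**Theorem 6.1.** *Let $d\ge3$, $r\ge1$, $N\ge1$ and $M\ge Cb^5N$. There are a host with constant labels and an $r$-local predictor $f$ such that*
$$L_M[f]>0,\qquad L_M[f]\ge c\,d^{cb}\,\Gamma\,L_N[f].$$
*On induced subgraphs of this host, $f$ is computed by a ReLU GCN with $r$ convolution layers, width at most $b$, and a linear output layer.*

## 6.1 The host and the network

Let $T$ be the radius-$r$ ball of the $d$-regular tree, with centre $z$. It has $b$ vertices, of which $\beta\ge\max\{3,b/2\}$ are leaves. Both $d$ and $r$ are at most $b$.

Let $K$ be a large absolute constant, and let $h$ be the largest power of two with $Kb^4h^2\le M$. Assuming $M\ge256Kb^5N$, we have
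$$h^2>\frac M{4Kb^4},\qquad h\ge8,\qquad \frac N{h^2}\le\frac1d.\tag{6.1}$$

Let $Z$ be the core obtained by subdividing every edge of an expander on $h$ vertices. It has $5h/2$ vertices. Choose a degree-two vertex as its **entrance**.

For any other degree-two vertex $w$, let $J(w)$ be the number of distinct vertices seen by a walk on $Z$ from the entrance, up to and including $\tau_w$. Along each trajectory these numbers are distinct, and there are at least $h$ choices of $w$. Averaging gives one choice, the **exit**, for which $J=J(w)$ satisfies
$$\mathbb EJ^{-1/2}\le\frac1h\sum_{j\le5h/2}j^{-1/2}\le\sqrt{10/h}.\tag{6.2}$$

An **arm** consists of two copies of $Z$ and a funnel of height $h$ built with $\kappa=3$. Join the first exit to the second entrance by an edge, and identify the second exit with the funnel's root. Attach $d-1$ arms to every leaf of $T$, each by an edge to its first entrance.

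The host has maximum degree $d$. It has $q=\beta(d-1)\le b^2$ arms, and its number of edges satisfies
$$3qh^2\le e\le Cqh^2.$$
Let $H$ be the subgraph induced by $T$ and all the cores. All resistances in $H$ are at most $2r+4\rho+4\le Cb$.

Give every vertex the label $+1$. The features are a constant coordinate $1$ and one indicator coordinate for each leaf of $T$. Let $f$ output $-1$ at $v$ exactly when all $\beta$ leaf indicators occur within distance $r$ of $v$. In an induced subgraph of the host, this happens only at $z$, and exactly when all of $T$ is present. Therefore
$$L_t[f]=\mathbb E\left[\frac{\mathbf 1\{T\subseteq R_t\}}{|R_t|}\right].\tag{6.3}$$

To compute $f$ with a GCN, let $\hat A$ be the symmetrically normalized adjacency matrix of the input, with self-loops added. Use identity weights in the first $r-1$ layers. All entries are nonnegative, so the ReLUs in these layers have no effect.

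After the $r$th aggregation, the constant coordinate at $v$ is $g_v=(\hat A^r\mathbf 1)_v\in(0,(d+1)^r]$. The coordinate $g_{v,i}$ of leaf $i$ is at least $(d+1)^{-r}$ if that leaf is within distance $r$, and is zero otherwise. With $\theta=(d+1)^{-2r}$, use the score
$$\sum_{i=1}^\beta\operatorname{ReLU}(\theta g_v-g_{v,i})-\tfrac12\operatorname{ReLU}(\theta g_v)=\theta g_v\left(\#\{i:g_{v,i}=0\}-\tfrac12\right).$$
Its sign is $f$, and the width is $\beta+1\le b$.

## 6.2 The long walk

By Lemma 5.2(a) and the commute identity, every vertex of $T$ has expected hitting time at most $Cbe$ from any start. Thus
$$\Pr[T\not\subseteq R_M]\le Cb^2e/M\le C/K.$$
Fix $K$ so that this is at most $1/4$. Lemma 5.2(b) and (6.1) give
$$\mathbb E|R_M|\le b+5qh+Cqh(1+M/e)\le Cb^4h.$$
By Markov's inequality, with probability at least $1/2$ the walk covers $T$ and has range at most $4Cb^4h$. Equation (6.3) yields
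$$L_M[f]\ge\frac c{b^4h}.\tag{6.4}$$

## 6.3 The short walk

**Claim 6.2.** *From a leaf $w$ of $T$, the walk reaches the parent of $w$ within $N$ steps with probability at most $d^{-c}$.*

*Proof.* The resistance through one arm, from $w$ to the set of level-$h$ vertices of its funnel, is at most $\rho_1=2\rho+8$. This accounts for two edges, two cores and the first sum in (5.1).

The $d-1$ arms are in parallel. The walk therefore reaches the parent before reaching level $h$ in any of them with probability at most $\rho_1/(\rho_1+d-1)$. Otherwise it must climb back through a funnel. By Lemma 5.2(c) and (6.1), it does so within $N$ steps with probability at most $1/d$. The total probability is at most
$$\frac{\rho_1+1}{\rho_1+d-1}=\left(1+\frac{d-2}{\rho_1+1}\right)^{-1}\le(d-1)^{-1/(\rho_1+1)}\le d^{-c},$$
using Bernoulli's inequality and $d\ge3$. ∎

**Claim 6.3.** *For every leaf $w$ of $T$ and every $t\ge0$,*
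$$\mathbb E_w\frac1{|R_t|}\le\frac{Cb^2}{\min\{t+1,h\}}.$$

*Proof.* By monotonicity, assume $t+1\le h$. First consider the walk on $H$. Let $g(x)$ be the expected number of visits to $x$ during $[0,t]$ when starting at $x$.

Since $H$ has at least $2h$ vertices, some $x'$ is reached from $x$ by time $t$ with probability at most $1/2$. Splitting the visits at $\tau_{x'}$ gives
$$g(x)\le\deg(x)\operatorname{Res}(x,x')+g(x)/2.$$
Hence $g(x)\le Cb^2$. By Cauchy–Schwarz,
$$\frac1{|R_t|}\le\frac{\#\{(i,j):0\le i,j\le t,\ u_i=u_j\}}{(t+1)^2}.$$
The numerator has expectation at most $2(t+1)\max_xg(x)$. The walk on $H$ therefore satisfies the claimed bound.

The walk on the host can be coupled with this walk until it first reaches a funnel root. It remains to bound the contribution of trajectories that reach such a root by time $t$.

Fix an arm, and continue the walk indefinitely. Let $J_1,J_2$ count the vertices seen in its two cores up to the first visits to their respective exits. Before its exit is reached, a core can be left and re-entered only at its entrance. Deleting these outside excursions leaves a simple random walk on the core. By the strong Markov property, $J_1$ and $J_2$ are thus independent copies of $J$.

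If this arm's funnel root is reached by time $t$, then $|R_t|\ge J_1+J_2$. By (6.2),
$$\mathbb E\frac1{J_1+J_2}\le\tfrac12\left(\mathbb EJ^{-1/2}\right)^2\le\frac5h.$$
Summing over the $q\le b^2$ arms proves the claim. ∎

*Proof of Theorem 6.1.* Put $t=\lceil N/2\rceil$ and $j=\lceil\beta/2\rceil$. Then $j-1\ge\beta/4\ge b/8$. If $T\subseteq R_N$, at least $j$ distinct leaves of $T$ are visited during $[0,t]$ or during $[N-t,N]$. By reversibility, it suffices to bound the first case and double the result.

Let $\sigma$ be the time at which the $j$th distinct leaf is first visited. By stationarity, some leaf is visited by time $t$ with probability at most
$$(t+1)\frac{\beta d}{2e}\le\frac N{h^2}.$$
After each new leaf, the walk must reach that leaf's parent before finding another one. Claim 6.2 and the strong Markov property give
$$\Pr[\sigma\le t]\le\frac N{h^2}\,d^{-cb}.$$
On this event, at least $\lfloor N/2\rfloor$ steps remain after $\sigma$. Applying Claim 6.3 to those steps in (6.3), we obtain
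$$L_N[f]\le\frac{Cb^2N\,d^{-cb}}{h^2\min\{N,h\}}.$$

Combine this with (6.4), and then use (6.1) and $d\le b$:
$$L_M[f]\ge c\,d^{cb}\,b^{-6}\min\{h,h^2/N\}\,L_N[f]\ge c\,d^{cb}\,b^{-11}\,\Gamma\,L_N[f].$$
The quantity $3^{cb/2}b^{-11}$ is bounded below by a positive absolute constant. Halving the constant in the exponent therefore absorbs $b^{-11}$. ∎

This completes the proof of Theorem 3.1(b).

## 6.4 Discussion

The results have the following limits.

- A condition of the form $N\ge cb$ is necessary for the upper bound. If $N<b-1$ and $M\ge2b$, the predictor in (6.3), on the host $T$, has $L_N=0<L_M$.
- For $r\ge1$, the constants in the two exponents of Theorem 3.1 differ, and the range $M/N<Cb^5$ is not settled. Theorem 6.1 concerns the ratio of two small errors and imposes no norm or margin constraint. Theorem 5.1 is the result that gives test error close to $1$.
- The hosts depend on $M$, and they are not regular for $d>3$. We do not determine the amplification on regular hosts of growing degree.
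- The upper bound covers node-averaged errors and the majority votes of Section 5.3. It makes no claim about arbitrary graph-level losses.

# Chapter 7. Conclusion

In the random-walk model of [1], a local predictor's error on short samples controls its error on long samples without homophily or regularity, once the training length is at least $4b$. The cost is a multiplicative factor. Its dependence on the two lengths is $\min\{M/N,\sqrt{dM},M^{2/3}\}$, and homophily cannot improve this order. When the lengths are sufficiently separated, message passing adds a factor $d^{\Theta(b)}$, which is doubly exponential in the radius $r$. Better guarantees must therefore use more information about the host or the learned model.
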